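\documentclass[preprint,sort&compress]{elsarticle}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\begin{frontmatter}
\title{Network-Independent Price of Anarchy in Restless Multiarmed Bandit Game with Announced Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Social learning lets a population share discoveries, but it also lets each member leave the searching to others. We study this conflict in a continuous-time restless multiarmed bandit game with one good arm, played on an arbitrary finite network. The good arm changes at rate $a$, every change is announced, and all agents search equally well. Each agent divides its effort between searching and copying as a function of the time since the last change, and inspects on average at most $\lambda\ge a$ peers per unit time. Put $\alpha=a/\lambda$. We prove that, in every Nash equilibrium, every agent obtains at least a fraction $\alpha/(100\lceil 3+\ln(1/\alpha)\rceil)$ of the largest fitness that any strategy profile could give it. For given $\alpha$, this fraction does not depend on the network, the number of agents, or the difficulty of the search. Its order is optimal up to the logarithm. The same bound holds on average for gradient learning and for a payoff-based reinforcement learning rule, after a number of rounds independent of the network. In a well-mixed population with hard search and with proportional copying faster than the change, equilibrium fitness exceeds that of individual learning by a power of the population size. With constant strategies the gain is bounded.
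\end{abstract}
\end{frontmatter}

\section{Introduction}

Social learning is often taken to explain why groups solve problems that are too hard for their members. Rogers \cite{Rogers} showed that self-interest can cancel this benefit: in his model, copiers spread until the population is no fitter than a population of individual learners. Selective use of copying restores a positive gain \cite{Boyd,Enquist}, while population structure can either help or harm \cite{RendellSpatial}. In the social learning tournament, which was played on a restless multiarmed bandit (rMAB), the timing of learning was important for success \cite{RendellTournament}.

Nakayama, Hisakado and Mori \cite{NHM} solved an rMAB game in which each agent copies with a constant probability, and copying can succeed as soon as anybody knows the good arm. They found that the fitness at the Nash equilibrium lies between that of individual learning and that of the Pareto optimum. With Nakamura \cite{NNHM}, they proved that best response dynamics reaches the equilibrium. That paper leaves three matters open: copying in proportion to the number of informed agents, a time-dependent theory, and reinforcement learning.

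Behind these matters lies a quantitative question. When the search is hard and the population is large, the optimum can exceed the fitness of individual learning by an arbitrarily large factor. How much of this factor do selfish agents keep?

We answer the question for the continuous-time game in which changes of the environment are announced and all agents have the same search rate. The loss is controlled by one number, $\lambda/a$, which bounds the mean number of peers that an agent can inspect during the lifetime of a good arm. On every network, each agent in each equilibrium is within a factor $O((\lambda/a)\ln(e\lambda/a))$ of the best that any profile could give it (Theorem~\ref{thm:nash}). A factor of order $\lambda/a$ is sometimes lost (Theorem~\ref{thm:sharp}). The bound needs only small regret, so it applies to learning dynamics whether or not they converge (Theorem~\ref{thm:regret}). For proportional copying it yields an unbounded gain over individual learning. We show that the gain is bounded if the strategies are constant, or if the original copying rule of \cite{NHM} is used.

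The closest work on networks is that of Board and Meyer-ter-Vehn \cite{Board}. Their agents experiment up to a cutoff time and observe the successes of their neighbors without effort, and their welfare results concern particular families of networks. Here observation competes with search, so an agent who searches also delays the information that would pass through it. Aldous \cite{Aldous} used first-passage percolation to study a gossip game with exogenous news on complete graphs and grids. Bayesian learning about a changing state is treated in \cite{Dasaratha,Levy}, and stable and Pareto optimal learning schedules are compared in \cite{Wakano}. We know of no earlier efficiency bound for a search-or-copy game that is uniform over networks.

Our tools include Harris' graphical construction \cite{Harris} and the performance difference identity of reinforcement learning \cite{Kakade}. Deriving a price of anarchy from a few deviations, so that it extends to learning, is an idea developed by Roughgarden \cite{Roughgarden}. The new ingredient is the potential function of Lemma~\ref{lem:key}.

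Section~2 defines the model, and section~3 states the result on equilibria. Section~4 proves it together with the results on learning. Section~5 treats well-mixed populations, and section~6 concludes. Sharpness is proved in the Appendix.

\section{Model}

There are $N\ge2$ agents and one good arm. The good arm is replaced at the times of a Poisson process of rate $a>0$, and all agents then become uninformed. Everybody is told that a change has occurred, but not which arm is now good. We call the interval between two changes an \emph{epoch}, and the time $t$ since the last change the \emph{age}.

An informed agent earns payoff at rate $1$. An uninformed agent $n$ puts a share $r_n(t)$ of its effort into copying and the share $u_n(t)=1-r_n(t)$ into searching. Failed attempts are not observed as separate events. A strategy is thus a measurable function $r_n:[0,\infty)\to[0,1]$, and a profile is $\vec r=(r_1,\dots,r_N)$.

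At full effort, searching succeeds at rate $q_I>0$. At full effort, a copying agent $n$ inspects each nonempty group $B$ of other agents at rate $q_{nB}\ge0$, and succeeds if some member of $B$ is informed. The array $(q_{nB})$ is the \emph{network}. No symmetry or connectivity is required. We fix $q_O>0$ and $\lambda\ge a$ such that
\begin{equation}
 \sum_B q_{nB}\le q_O,\qquad \sum_B|B|\,q_{nB}\le\lambda\qquad(n=1,\dots,N),
\end{equation}
and put
\begin{equation}
 \alpha=a/\lambda\in(0,1],\qquad m=\lceil3+\ln(1/\alpha)\rceil .
\end{equation}

\paragraph{Mathematical Formulation}

Let $S_t$ be the set of informed agents at age $t$, in an epoch that is continued indefinitely. It is a Markov process with $S_0=\emptyset$, and an agent $n\notin S_t$ joins it at rate
\begin{equation}
 q_Iu_n(t)+r_n(t)c_n(S_t),\qquad c_n(S)=\sum_{B:\,B\cap S\ne\emptyset}q_{nB}.
 \label{eq:rate}
\end{equation}
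The two copying rules of \cite{NNHM} are special cases.
\begin{itemize}
\item \emph{Global copying.} Each agent inspects the group of all other agents at rate $q_O$. Then $c_n(S)=q_O\one\{S\ne\emptyset\}$ for $n\notin S$, and $\lambda\ge(N-1)q_O$.
\item \emph{Proportional copying.} Each agent inspects each other agent singly at rate $q_O/N$. Then $c_n(S)=q_O|S|/N$ for $n\notin S$, and we take $\lambda=\max(a,q_O)$.
\end{itemize}
For constant strategies, our steady state is that of the turn-based game of \cite{NNHM}, with $a=q_C/(1-q_C/N)$. Indeed, the two stationarity equations differ by the factor $(1-q_C/N)/N$.

\paragraph{Ideal Process and Its Dual}

Give each agent $n$ a Poisson process of search marks of rate $q_I$ and, for each $B$, a Poisson process of inspection marks of rate $q_{nB}$, all independent. Keep a search mark at age $t$ with probability $u_n(t)$ and an inspection mark with probability $r_n(t)$. An agent becomes informed at a kept search mark, or at a kept inspection of a group with an informed member. This constructs $S_t$ as an increasing function of the initial set and of the kept marks.

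If all marks are kept, we obtain the \emph{ideal process} $S_t^*\supseteq S_t$, in which everybody searches and copies at full effort simultaneously. Reading its inspection marks backward in time gives the \emph{dual process} $A_x$, $x\ge0$. This is the Markov chain that jumps from $A$ to $A\cup B$ at rate $q_{jB}$ for each $j\in A$ and each $B$. We write $E_n$ when $A_0=\{n\}$. Agent $n$ is uninformed exactly when the dual meets neither a search mark nor the initial set, so
\begin{equation}
 P(n\notin S_x^*\mid S_0^*=S)=E_n\Bigl[e^{-q_I\int_0^x|A_y|dy};\ A_x\cap S=\emptyset\Bigr].
 \label{eq:dual}
\end{equation}

Throughout, $\tau$ is an independent exponential time of rate $a$. We often use the identity $E\int_0^\tau h(A_x)dx=E[h(A_\tau)]/a$.

\section{Nash Equilibrium and Pareto Optimality}

\paragraph{Fitness Function}

In the steady state the age has the law of $\tau$. The fitness of agent $n$ is therefore
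\begin{equation}
 w_n(\vec r)=P(n\in S_\tau)=\int_0^\infty ae^{-at}P(n\in S_t)\,dt .
\end{equation}
An individual learner has fitness $w_I=q_I/(a+q_I)$. Let $S^{(n)}_t$ be the process in which $n$ is never allowed to become informed. Then
\[
 P(n\notin S_t)=E\exp\Bigl(-\int_0^t\{q_Iu_n(s)+r_n(s)c_n(S^{(n)}_s)\}ds\Bigr),
\]
so $w_n$ is concave in $r_n$. Define
\[
 G_j^{\vec r}(t,S)=P(j\notin S_{t+\tau}\mid S_t=S),\qquad
 G_j^*(S)=P(j\notin S^*_\tau\mid S^*_0=S).
\]
Both functions decrease in $S$ and vanish when $j\in S$. The graphical construction gives
\begin{equation}
 G_j^*(S)\le G_j^{\vec r}(t,S)\le1 .
 \label{eq:G}
\end{equation}

\begin{lemma}\label{lem:dev}
If $\vec r\,'$ differs from $\vec r$ only in the strategy of agent $j$, then
\begin{equation}
 w_j(\vec r\,')-w_j(\vec r)=\int_0^\infty e^{-at}\{r_j'(t)-r_j(t)\}\,
 E\bigl[(c_j(S_t)-q_I)\,G_j^{\vec r\,'}(t,S_t)\bigr]dt,
 \label{eq:dev}
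\end{equation}
where $S_t$ evolves under $\vec r$.
\end{lemma}

\begin{proof}
Let $\mathcal L_t$ and $\mathcal L'_t$ be the two generators, and put $H(t,S)=e^{-at}G_j^{\vec r\,'}(t,S)$. The backward equation is $\partial_tH+\mathcal L'_tH=-ae^{-at}\one\{j\notin S\}$. Since $H(t,S\cup\{j\})=0$, we have $(\mathcal L_t-\mathcal L'_t)H=(r'_j-r_j)(c_j-q_I)H$. Hence
\[
 \frac{d}{dt}E[H(t,S_t)]=-ae^{-at}P(j\notin S_t)+(r'_j-r_j)E[(c_j(S_t)-q_I)H(t,S_t)].
\]
Integrate over $[0,\infty)$ and use $H(0,\emptyset)=1-w_j(\vec r\,')$.
\end{proof}

Applying \eqref{eq:dev} to a small step toward $r'_j$ gives the directional derivative of $w_j$, which is the integral in the next formula. By concavity,
\begin{equation}
 w_j(\vec r\,')-w_j(\vec r)\le\int_0^\infty e^{-at}(r'_j-r_j)\,g_j\,dt,\qquad
 g_j(t)=E\bigl[(c_j(S_t)-q_I)G_j^{\vec r}(t,S_t)\bigr].
 \label{eq:grad}
\end{equation}

The next lemma says that searching is better than copying at small ages, whatever the others do.

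\begin{lemma}\label{lem:early}
For every profile, every $j$ and every $t\le1/\lambda$, we have $P(j\in S_t)\le q_It$. Moreover, for every decreasing function $G\ge0$,
\begin{equation}
 E[(q_I-c_j(S_t))G(S_t)]\ge q_I(1-\lambda t)\,E[G(S_t)].
 \label{eq:early}
\end{equation}
\end{lemma}

\begin{proof}
Let $x(t)=\max_kP(k\in S_t)$. A union bound gives $E[c_j(S_t)]\le\lambda x(t)$, so $x(t)\le\int_0^t\max(q_I,\lambda x(s))ds$. For $t\le1/\lambda$ this implies
\[
 (x(t)-q_It)_+\le\lambda\int_0^t(x(s)-q_Is)_+ds,
\]
and Gronwall's inequality gives $x(t)\le q_It$. By the Harris inequality \cite{LastPenrose}, a bounded increasing function and a bounded decreasing function of a Poisson process have nonpositive covariance. Thus $E[c_jG]\le E[c_j]E[G]\le\lambda q_It\,E[G]$.
\end{proof}

\paragraph{Nash Equilibrium}

An equilibrium exists. Each strategy set is convex, compact and metrizable in the weak$^*$ topology of $L^\infty$. Along a convergent sequence of profiles, the laws of $S_t$ are uniformly Lipschitz in $t$. Since \eqref{eq:rate} is affine in $\vec r$, every locally uniform limit of these laws solves the master equation of the limiting profile, whose solution is unique. Hence each $w_n$ is continuous. A game with compact convex strategy sets in locally convex spaces, and with continuous payoffs concave in the player's own strategy, has a Nash equilibrium \cite{Glicksberg}. The same argument applies to the game restricted to constant strategies.

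In an equilibrium no directional derivative is positive. Therefore, for almost every $t$,
\begin{equation}
 u_j(t)>0\ \Rightarrow\ g_j(t)\le0,\qquad r_j(t)>0\ \Rightarrow\ g_j(t)\ge0 .
 \label{eq:foc}
\end{equation}
By Lemma~\ref{lem:early}, every agent then searches at full effort until age $1/\lambda$.

\paragraph{Pareto Optimality}

The \emph{ideal fitness} $w_n^*=P(n\in S_\tau^*)$ bounds $w_n(\vec r)$ for every profile, including the Pareto optimal ones and those designed for the sole benefit of agent $n$. It is attainable up to a constant factor. Let $\hat r$ be the profile in which everybody searches until age $1/a$ and copies afterward. Then
\begin{equation}
 \frac{b_n}{5}\le w_n(\hat r)\le w_n^*\le b_n,\qquad b_n=E_n\min\Bigl(1,\frac{q_I|A_\tau|}{a}\Bigr).
 \label{eq:ideal}
\end{equation}
For the first inequality, lack of memory of $\tau$ gives
\begin{equation}
 w_n(\hat r)\ge e^{-1}E_n\bigl[1-e^{-q_I|A_\tau|/a}\bigr]\ge e^{-1}(1-e^{-1})b_n .
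 \label{eq:hat}
\end{equation}
For the last one, \eqref{eq:dual} gives
\[
 w_n^*\le P_n(q_I|A_\tau|>a)+E_n\int_0^\tau q_I|A_x|\,\one\{q_I|A_x|\le a\}\,dx=b_n .
\]

\paragraph{Comparison of Fitness}

Our main result is the following.

\begin{theorem}\label{thm:nash}
For every network, every $N$ and every $q_I>0$, each Nash equilibrium satisfies
\begin{equation}
 \frac{\alpha}{100\,m}\,w_n^*\le w_n\le w_n^*\qquad(n=1,\dots,N).
 \label{eq:main}
\end{equation}
It also satisfies
\begin{equation}
 w_n\ge\Bigl(\alpha e^{-\alpha}-3\sqrt{Nq_I/a}\Bigr)w_n^*\qquad(n=1,\dots,N).
 \label{eq:hard}
\end{equation}
\end{theorem}

By \eqref{eq:ideal}, the equilibrium fitness of agent $n$ is thus $b_n$, up to a factor depending only on $\alpha$. In this sense the network matters only through $|A_\tau|$, the number of agents from whom news could reach $n$ within one epoch. The constant in \eqref{eq:hard} is exact.

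\begin{theorem}\label{thm:sharp}
Consider proportional copying with fixed $\lambda=q_O>a$. Let $N\to\infty$ and $Nq_I\to0$. Along every sequence of Nash equilibria, uniformly in $n$,
\[
 w_n/w_n^*\to\alpha e^{-\alpha},\qquad\text{whereas}\qquad \liminf\, w_n(\hat r)/w_n^*\ge e^{-1}.
\]
\end{theorem}

The price of anarchy is the largest total fitness divided by the total fitness of the worst equilibrium. For given $\alpha<1$, its supremum over $N$, $q_I$ and networks therefore lies between $1/(e\alpha)$ and $100\,m/\alpha$.

\section{Efficiency of Selfish Learning}

When an agent searches instead of copying, it delays news that is bound for other agents. A selfish agent does so only if its own discoveries make up for its own delay. We show that they then make up for the delay suffered by the others as well, except for discoveries that duplicate one another. The value of the searching done at small ages is therefore largely preserved.

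\subsection{Potential Function}

Fix an agent $n$ and an integer $K\ge1$. Run the dual process from $\{n\}$, independently of the game, until one of two events occurs. The run is \emph{interrupted} at rate $a+q_I|A|$ while it is in state $A$. It is \emph{truncated} as soon as $|A|\ge K$; we then discard agents added at the last jump, in a fixed order, until exactly $K$ remain. Let $\cA$ be the final set, and put
\[
 W(S)=P(\cA\cap S\ne\emptyset),\quad \pi_j=P(j\in\cA),\quad \chi=\sum_j\pi_j,\quad
 \beta=\frac{q_I\chi}{a},\quad \epsilon=\frac{q_IK}{a}.
\]
For a given profile, define the potential and the surplus of agent $j$ by
\[
 f(t)=e^{-at}E[W(S_t)],\qquad s_j(t)=u_j(t)\bigl\{q_I-E[c_j(S_t)G_j^*(S_t)]\bigr\}.
\]

\begin{lemma}\label{lem:key}
If $\epsilon\le1$, then $\beta\ge\epsilon w_n^*$. For every profile and almost every $t$,
\begin{equation}
 f'(t)\ge-ae^{-at}P(n\in S_t)-a\min\{\epsilon f(t),\,\beta e^{-at}\}+e^{-at}\sum_j\pi_js_j(t).
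 \label{eq:key}
\end{equation}
If the truncation is omitted, then $\beta\ge w_n^*$, and \eqref{eq:key} holds with $\epsilon=Nq_I/a$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $w_n^*$ is the probability that an untruncated run is interrupted by the part $q_I|A|$ of the rate. Let $\zeta$ be the duration of the actual run. Interruption has rate at least $a$, so $E[|\cA|;\text{interrupted}]\ge aE\int_0^\zeta|A_x|dx$. Hence
\[
 w_n^*\le P(\text{truncated})+q_IE\int_0^\zeta|A_x|dx
 \le\frac1K E[|\cA|;\text{truncated}]+\frac{q_I}{a}E[|\cA|;\text{interrupted}].
\]
This is at most $\chi/K=\beta/\epsilon$ if $\epsilon\le1$, and at most $\beta$ without truncation.

Now fix a set $S$. Write
\[
 \Delta_j=W(S\cup\{j\})-W(S)=P(j\in\cA,\ \cA\cap S=\emptyset),\qquad
 \ell_j=E\int_0^\zeta\one\{j\in A_x,\ A_x\cap S=\emptyset\}\,dx .
\]
We need four estimates.

(i) We have $W(S)\le\one\{n\in S\}+\sum_jc_j(S)\ell_j$. Indeed, if $n\notin S$ and $\cA$ meets $S$, the run has jumped from a state disjoint from $S$ to a state meeting $S$. From such a state $A$, these jumps have rate $\sum_{j\in A}c_j(S)$.

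(ii) We have $a\ell_j\le\Delta_j$, because the run is interrupted at rate at least $a$ in every state counted by $\ell_j$.

(iii) We have $a\ell_j\le\pi_jG_j^*(S)$. To see this, apply the strong Markov property at the first time before $\zeta$ at which the state $A$ contains $j$. Such a time exists with probability at most $\pi_j$. Ignoring truncation, the subsequent contribution to $a\ell_j$ is at most
\[
 E\Bigl[\int_0^\infty ae^{-ax-q_I\int_0^x|A_y|dy}\,\one\{A_x\cap S=\emptyset\}\,dx\ \Big|\ A_0=A\Bigr].
\]
With the same marks, the dual started from $A$ contains the dual started from $\{j\}$. By \eqref{eq:dual}, the expression is therefore at most $G_j^*(S)$.

(iv) The differences $\pi_j-\Delta_j$ are nonnegative, and
\[
 \sum_j(\pi_j-\Delta_j)=E[|\cA|;\ \cA\cap S\ne\emptyset]\le\min\{KW(S),\chi\}.
\]
Without truncation, $K$ is replaced by $N$.

By (ii) and (iii), $r_j\Delta_j\ge a\ell_j-u_j\pi_jG_j^*(S)$. Together with (i) and (iv), this gives
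\begin{align*}
 \sum_j\{q_Iu_j+r_jc_j(S)\}\Delta_j\ge{}& aW(S)-a\one\{n\in S\}-q_I\min\{KW(S),\chi\}\\
 &+\sum_j\pi_ju_j\{q_I-c_j(S)G_j^*(S)\}.
\end{align*}
At $S=S_t$, the expectation of the left-hand side is $\frac{d}{dt}E[W(S_t)]$. The expectation of a minimum is at most the minimum of the expectations, so \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:hard}]
Omit the truncation. We may assume $\epsilon=Nq_I/a\le1$. In an equilibrium, \eqref{eq:G} and \eqref{eq:foc} give $s_j\ge0$ almost everywhere. Since everybody searches until age $1/\lambda$,
\[
 f(1/\lambda)=e^{-\alpha}E\bigl[1-e^{-q_I|\cA|/\lambda}\bigr]\ge(1-\epsilon)\,\alpha e^{-\alpha}\beta .
\]
Let $T=1/\lambda+1/(a\sqrt\epsilon)$. Integrate \eqref{eq:key}, using the first term of the minimum on $[1/\lambda,T]$ and the second on $[T,\infty)$. As $f(\infty)=0$, we obtain
\[
 w_n\ge e^{-\sqrt\epsilon}f(1/\lambda)-\beta e^{-aT}
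 \ge\bigl\{(1-\epsilon)e^{-\sqrt\epsilon}\alpha e^{-\alpha}-e^{-1/\sqrt\epsilon}\bigr\}\beta
 \ge(\alpha e^{-\alpha}-3\sqrt\epsilon)\beta .
\]
If the last coefficient is positive, use $\beta\ge w_n^*$. Otherwise there is nothing to prove.
\end{proof}

\subsection{Play with Small Regret}

Put $t_k=1/(2\lambda)+k/a$, and divide the ages into $m+2$ \emph{periods},
\[
 I_0=[0,t_0),\qquad I_k=[t_{k-1},t_k)\quad(1\le k\le m),\qquad I_{m+1}=[t_m,\infty).
\]
For $z\in\{0,1\}$, let $\vec r\,[j,k,z]$ be the profile obtained from $\vec r$ by setting $r_j=z$ on $I_k$. Let $\mu$ be a finitely supported distribution of profiles, for example the empirical distribution of past play. Its \emph{regret} is
\[
 \max_{j,k,z}\ E_\mu\bigl[w_j(\vec r\,[j,k,z])-w_j(\vec r)\bigr].
\]
This is the most that one agent could have gained by always searching, or always copying, in one period.

\begin{theorem}\label{thm:regret}
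On every network, if the regret of $\mu$ is at most $\delta=10^{-3}\alpha^2w_I$, then
\begin{equation}
 E_\mu[w_n]\ge\frac{\alpha}{100\,m}\,w_n^*\qquad(n=1,\dots,N).
 \label{eq:regret}
\end{equation}
\end{theorem}

A Nash equilibrium has nonpositive regret, so this theorem implies \eqref{eq:main} and completes Theorem~\ref{thm:nash}.

\begin{proof}
Suppose first that $q_I>a/(8m)$, so that $w_I>1/(8m+1)$. Agent $n$ could search throughout $I_0$, and $q_It_0\ge\alpha w_I/2$. Since $1-e^{-z}\ge3z/4$ for $0\le z\le1/2$,
\[
 E_\mu[w_n]\ge e^{-1/2}\bigl(1-e^{-\alpha w_I/2}\bigr)-\delta\ge\frac{\alpha w_I}{5}\ge\frac{\alpha}{100\,m}.
\]
This proves \eqref{eq:regret}, because $w_n^*\le1$.

Now suppose that $q_I\le a/(8m)$, and choose $K=\lfloor a/(8mq_I)\rfloor$. Then
\[
 \frac1{16m}\le\epsilon\le\frac1{8m}\le\frac1{24}.
\]
Inequality \eqref{eq:key} remains true after averaging over $\mu$. From now on $f$, $s_j$ and $P(n\in S_t)$ in \eqref{eq:key} denote these averages.

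\emph{Step 1: the first period.} Let $U_j=\int_0^{t_0}u_j\,dt$, and let $G'$ be the function $G_j$ of the profile $\vec r\,[j,0,0]$. No agent becomes informed at a rate above $\lambda$, so $G'\ge a/(a+\lambda)\ge\alpha/2$ when $j\notin S$. For each profile and $t\le t_0$, Lemma~\ref{lem:early} shows that $j\notin S_t$ with probability at least $47/48$. Thus $e^{-at}E[G'(t,S_t)]\ge\alpha/4$. From \eqref{eq:dev} and \eqref{eq:early},
\[
 \delta\ge\frac{q_I}{2}\cdot\frac{\alpha}{4}\,(t_0-E_\mu[U_j]).
\]
As $w_I\le q_I/a$, it follows that $E_\mu[U_j]\ge0.98\,t_0$.

The set $\cA$ meets $S_{t_0}$ if one of its members has a kept search mark in $I_0$. Given $\cA$ and the profile, the number of such marks is Poisson with mean $\nu=q_I\sum_{j\in\cA}U_j\le1/48$. Hence $1-e^{-\nu}\ge0.98\,\nu$, and
\begin{equation}
 f(t_0)\ge e^{-at_0}(0.98)^2q_I\chi t_0\ge0.48\,e^{-at_0}\alpha\beta .
 \label{eq:start}
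\end{equation}

\emph{Step 2: the later periods.} Apply \eqref{eq:dev} to $\vec r\,[j,k,1]$ and use \eqref{eq:G}. This gives
\[
 \int_{I_k}e^{-at}s_j(t)\,dt\ge-\delta .
\]
Put $v_k=\int_{I_k}ae^{-at}P(n\in S_t)dt$. Since $e^{at}f(t)$ is nondecreasing, $a\int_{I_k}f\,dt\le(e-1)f(t_k)$ for $1\le k\le m$. Integrating \eqref{eq:key} over each period, we obtain
\begin{align*}
 (1+2\epsilon)f(t_k)&\ge f(t_{k-1})-v_k-\chi\delta\qquad(1\le k\le m),\\
 v_{m+1}&\ge f(t_m)-\beta e^{-at_m}-\chi\delta .
\end{align*}
The $v_k$ are nonnegative and their sum is $E_\mu[w_n]$. Therefore
\begin{equation}
 E_\mu[w_n]\ge e^{-2\epsilon m}f(t_0)-\beta e^{-at_0-m}-(m+1)\chi\delta .
 \label{eq:sum}
\end{equation}

\emph{Step 3: constants.} We have $2\epsilon m\le1/4$, $e^{-m}\le e^{-3}\alpha$ and $at_0\le1/2$. Also $(m+1)\alpha\le(5+\ln(1/\alpha))\alpha\le5$, so $(m+1)\chi\delta\le0.005\,\alpha\beta$. By \eqref{eq:start} and \eqref{eq:sum},
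\[
 E_\mu[w_n]\ge\bigl\{e^{-1/2}(0.48\,e^{-1/4}-e^{-3})-0.005\bigr\}\alpha\beta\ge0.16\,\alpha\beta .
\]
Finally, Lemma~\ref{lem:key} gives $\beta\ge w_n^*/(16m)$.
\end{proof}

\subsection{Gradient Dynamics}

A discrete, age-dependent counterpart of the derivative best response dynamics of \cite{NNHM} is
\begin{equation}
 r_j^{i+1}(t)=\bigl[r_j^i(t)+\eta_i\,g_j^i(t)\bigr],\qquad
 \eta_i=\frac1{\Gamma\sqrt i},\qquad\Gamma=q_I+\lambda .
 \label{eq:gd}
\end{equation}
Here $[\,\cdot\,]$ is truncation to $[0,1]$, and $g^i_j$ is the function \eqref{eq:grad} at the profile $\vec r^{\,i}$.

\begin{corollary}
For every network, every initial profile and every $M\ge(3\Gamma/(2a\delta))^2$, the dynamics \eqref{eq:gd} satisfies
\[
 \frac1M\sum_{i=1}^Mw_n(\vec r^{\,i})\ge\frac{\alpha}{100\,m}\,w_n^*\qquad(n=1,\dots,N).
\]
\end{corollary}

\begin{proof}
We apply Zinkevich's estimate \cite{Zinkevich} at each age. For $z\in\{0,1\}$, since $|g_j^i|\le\Gamma$,
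\[
 (z-r_j^i)g_j^i\le\frac{(z-r_j^i)^2-(z-r_j^{i+1})^2}{2\eta_i}+\frac{\eta_i\Gamma^2}{2}.
\]
The sum over $i\le M$ is at most $1/(2\eta_M)+\Gamma\sqrt M=\frac32\Gamma\sqrt M$. By \eqref{eq:grad}, the empirical distribution has regret at most $3\Gamma/(2a\sqrt M)\le\delta$.
\end{proof}

\subsection{Reinforcement Learning}

The agents need not know the network, the gradient or the strategies of the others. Let each agent run one copy of the two-action algorithm Exp3 \cite{Auer} for each period. At the start of an epoch, the copies independently choose whether to search or to copy throughout their periods. At its end, all copies of the agent receive loss $1$ if the agent is still uninformed, and loss $0$ otherwise.

\begin{corollary}
Let $\vec r^{\,i}$ be the profile used in epoch $i$ under this rule. For every network and every $M\ge9/\delta^2$,
\[
 \frac1M\sum_{i=1}^ME[w_n(\vec r^{\,i})]\ge\frac{\alpha}{100\,m}\,w_n^*\qquad(n=1,\dots,N).
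\]
\end{corollary}

\begin{proof}
We use the following result \cite[Theorem~3.1]{Bubeck}. Let the losses of two actions lie in $[0,1]$; they may depend on the past but not on the current draw. With learning rates $\sqrt{\ln2/(2i)}$, which we adopt, the expected loss of Exp3 in $M$ rounds exceeds that of either fixed action by at most $2\sqrt{2M\ln2}<3\sqrt M$.

For the copy $(j,k)$, define the loss of action $z$ as the loss that agent $j$ would incur under $\vec r^{\,i}[j,k,z]$, with the same marks and the same epoch length. It does not depend on the current draw of this copy. Given the profile, its mean is $1-w_j(\vec r^{\,i}[j,k,z])$. Thus the law of the profile in a uniformly chosen epoch $i\le M$ has regret at most $3/\sqrt M\le\delta$.
\end{proof}

\section{Well-Mixed Populations}

We now return to the two rules of \cite{NNHM}. In this section $q_I\le a<q_O$, and the constants in $\asymp$ and $O(\cdot)$ depend only on $q_O/a$. Table~\ref{tab} summarizes the results. The numerical simulation reported in \cite{NNHM} suggested that the two rules behave alike. In order of magnitude this is true for constant strategies, but it fails for age-dependent ones.

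\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Global copying & Proportional copying\\
\hline
Constant strategies & $\asymp1$ & $\asymp1$\\
Age-dependent strategies & $\asymp1$ & $\asymp\min(N,a/q_I)^{1-a/q_O}$\\
\hline
\end{tabular}
\caption{The gain $w_n/w_I$ of every agent in every Nash equilibrium, for $q_I\le a<q_O$. The gain is at least $1$ because an agent can always search.}
\label{tab}
\end{table}

\subsection{Proportional Copying}

\begin{corollary}\label{cor:power}
With proportional copying, every Nash equilibrium in age-dependent strategies satisfies
\[
 w_n\asymp w_n^*\asymp w_I\min(N,a/q_I)^{1-a/q_O}.
\]
\end{corollary}

\begin{proof}
Here $\alpha=a/q_O<1$, and $|A_x|$ jumps from $i$ to $i+1$ at rate $q_Oi(N-i)/N$. Hence
\[
 P_n(|A_\tau|>k)=\prod_{i=1}^k\Bigl(1+\frac\alpha i+\frac{\alpha}{N-i}\Bigr)^{-1}\qquad(1\le k<N).
\]
This is $O(k^{-\alpha})$ for all $k$, and $\asymp k^{-\alpha}$ for $k\le N/2$. (A similar Yule tail appears in \cite{Echo}.) Thus
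\begin{equation}
 E_n\min(|A_\tau|,D)\asymp D^{1-\alpha}\qquad(1\le D\le N).
 \label{eq:yule}
\end{equation}
Take $D=\min(N,a/q_I)$, and apply \eqref{eq:ideal} and \eqref{eq:main}.
\end{proof}

\subsection{Constant Strategies and Global Copying}

\begin{proposition}
Consider a Nash equilibrium of the game restricted to constant strategies. On every network, an agent with $r_n<1$ has $w_n\le(1+q_O/a)w_I$. With global or proportional copying, every agent has $w_n\le(2+q_O/a)w_I$.
\end{proposition}

\begin{proof}
If $r_n<1$, then $\int_0^\infty e^{-at}g_n\,dt\le0$. Since $a/(a+q_O)\le G_n^{\vec r}\le1$ when $n\notin S$,
\[
 \int_0^\infty e^{-at}E[c_n(S_t);n\notin S_t]\,dt\le\Bigl(1+\frac{q_O}{a}\Bigr)\frac{q_I}{a}(1-w_n).
\]
Also $w_n=\int_0^\infty e^{-at}E[q_Iu_n+r_nc_n(S_t);n\notin S_t]\,dt$. Hence $w_n/(1-w_n)\le(1+q_O/a)q_I/a$, which implies the first claim.

Some agent $j$ has $r_j<1$, since otherwise all fitnesses would vanish. Suppose that $r_n=1$, and let $\vec r\,'$ be obtained by raising $r_j$ to $1$. Unless $j$ has a search mark before $\tau$, an event of probability $w_I$, this change can only enlarge $S_\tau$. By symmetry and the equilibrium property,
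\[
 w_n(\vec r)\le w_n(\vec r\,')+w_I=w_j(\vec r\,')+w_I\le w_j(\vec r)+w_I . \qedhere
\]
\end{proof}

\begin{proposition}
With global copying, every Nash equilibrium in age-dependent strategies satisfies $w_n\le6(1+q_O/a)w_I$.
\end{proposition}

\begin{proof}
Put $h(t)=P(S_t=\emptyset)\sum_ku_k(t)$ and $Y(t)=\int_0^th(s)e^{-q_O(t-s)}ds$. Conditioning on the first discovery gives
\[
 P(S_t\ne\emptyset,\ j\notin S_t)\ge q_I\{Y(t)-1/q_O\}.
\]
For almost every $t$ with $u_j(t)>0$, \eqref{eq:foc} bounds the left-hand side by $q_I(a+q_O)/(aq_O)$, so that $Y(t)\le3/a$. Hence $h=0$ and $Y'<0$ almost everywhere on $\{Y>3/a\}$, and $Y$ never exceeds $3/a$. It follows that
\[
 w_n\le P(S_\tau\ne\emptyset)=q_I(a+q_O)\int_0^\infty e^{-at}Y(t)\,dt\le3\Bigl(1+\frac{q_O}{a}\Bigr)\frac{q_I}{a}.
\]
Finally, $q_I/a\le2w_I$.
\end{proof}

Global copying succeeds at least as often as proportional copying in every state. Yet its equilibria are worse by an unbounded factor as $N$ and $a/q_I$ grow. In particular, $\lambda$ cannot be replaced by $q_O$ in Theorem~\ref{thm:nash}.

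\section{Concluding Remarks}

With announced changes and equal search rates, the loss from free riding is bounded in terms of the number of peers that an agent can inspect in one epoch. The bound holds on every network, for every agent, and for learning as well as for equilibrium. In the well-mixed game with hard search, timed proportional copying faster than the change turns a bounded gain over individual learning into a power of the population size.

Three questions remain. First, our upper and lower bounds on the price of anarchy differ by a factor of order $\ln(e/\alpha)$. We have removed it only in the limit $Nq_I/a\to0$. Second, the results on learning concern average fitness; we have not shown that the strategies converge. Third, the proof uses the announcement of changes, which makes all agents search at the same time. It does not cover the game in which only the informed agents notice a change.

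\appendix
\section*{Appendix\quad Sharpness of the Bound}

We prove Theorem~\ref{thm:sharp}. All estimates are uniform in the agents and in the equilibrium.

\paragraph{Ideal Fitness}

Put $\rho=E_n|A_\tau|$. By \eqref{eq:yule}, $\rho\to\infty$. In the ideal process, the first search mark arrives at rate $Nq_I$ and belongs to a uniformly chosen agent. Counting only this mark for the lower bound, and using \eqref{eq:ideal} for the upper bound, we get
\[
 \frac{q_I\rho}{a+Nq_I}\le w_n^*\le\frac{q_I\rho}{a}.
\]
Thus $w_n^*\sim q_I\rho/a$. Since $q_I|A_\tau|\le Nq_I\to0$, \eqref{eq:hat} gives $w_n(\hat r)\ge(e^{-1}-o(1))w_n^*$.

\paragraph{End of the Search}

Fix $\eta>0$, and choose $T>(1+\eta)/\lambda$ with $(1+\eta)(1-e^{-aT})>1$. In particular $e^{-aT}<\eta$. We show that, for large $N$, nobody searches between the ages $(1+\eta)/\lambda$ and $T$.

The number $X_t=|S^*_t|$ increases by one at rate at most $Nq_I+q_OX_t$. Hence
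\[
 \frac{d}{dt}E[X_t]\le Nq_I+q_OE[X_t],\qquad
 \frac{d}{dt}E[X_t^2]\le Nq_I(2E[X_t]+1)+3q_OE[X_t^2].
\]
Both moments are therefore $O(Nq_I)$ on $[0,2T]$, with constants depending on $T$. The ideal process is symmetric and contains $S_t$, so
\begin{equation}
 P(k\in S_t)=O(q_I),\qquad P(j,k\in S_t)=O(q_I/N)\qquad(j\ne k,\ t\le2T).
 \label{eq:pair}
\end{equation}
Put $x_k(t)=P(k\in S_t)$. Then
\[
 x_k'=u_kq_I(1-x_k)+r_k\frac{q_O}{N}\sum_{i\ne k}\{x_i-P(i,k\in S_t)\}.
\]
Everybody searches until age $1/\lambda=1/q_O$, and from then on $x_i\ge1-e^{-q_I/q_O}$. By \eqref{eq:pair}, $x_k'\ge(1-o(1))q_I$ almost everywhere on $[0,T]$. Thus $x_k(t)\ge(1-o(1))q_It$ there. For $(1+\eta)/\lambda\le t\le T$, we restrict to $\tau\le T$ and use \eqref{eq:pair} again:
\[
 g_j(t)\ge\frac{q_O}{N}\sum_{k\ne j}P(k\in S_t,\ j\notin S_{t+\tau})-q_I
 \ge q_I\bigl\{(1-o(1))(1+\eta)(1-e^{-aT})-1\bigr\}.
\]
This is positive for large $N$. By \eqref{eq:foc}, $u_j=0$ almost everywhere on this interval.

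\paragraph{Equilibrium Fitness}

No inspection mark is kept before age $1/\lambda$. A search mark of $j\ne n$ at age $t$ therefore reaches $n$ by age $\tau$ with probability at most $e^{-a\max(t,1/\lambda)}P_n(j\in A_\tau)$. A union bound over the kept search marks gives
\[
 w_n\le\frac{q_I}{a}+q_I\rho\max_j\int_0^\infty e^{-a\max(t,1/\lambda)}u_j(t)\,dt
 \le\frac{q_I\rho}{a}\Bigl(\frac1\rho+\alpha e^{-\alpha}+2\eta\Bigr).
\]
Since $\eta$ is arbitrary, $\limsup w_n/w_n^*\le\alpha e^{-\alpha}$. The matching lower bound is \eqref{eq:hard}. \qed

\end{document}
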